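# How Many Slices Does Sliced Logistic Selection Need? Thresholds for Regression with Normal Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** S-SODA (Li and Liu 2016) cuts a continuous response into $H$ slices and selects main effects and interactions by the extended BIC of a multinomial logistic model. Its guarantee under general designs assumes that the sliced model is exactly logistic, which fails even for a normal linear regression. We ask how many slices restore the guarantee.

Consider a sparse linear or quadratic regression with normal errors, sub-exponential and identifiable true terms, and polynomially many predictors. Let $H=o(n/\log n)$ and let the penalty constant be large. Then $\sqrt{n\log n}$ equal-count slices, or $n^{1/9}\log^2n$ equal-width slices, make the criterion consistent without any linearity or constant variance condition. For a linear model with normal relevant predictors and $H\to\infty$, the threshold for equal-count slices is $\sqrt n/(\log n)^{3/2}$. Below it, false second-order terms are selected even when all predictors are jointly normal.

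The exponent $1/9$ is optimal among interval slicings, data-dependent or not, in which no slice holds nearly the whole sample. For a non-normal error with a smooth positive density, no fine slicing is consistent for all designs.

## 1 Introduction

Slicing the response is a standard device in dimension reduction and variable selection. For sliced inverse regression (SIR; Li 1991) the number of slices matters little, and root-$n$ consistency holds over a wide range of choices (Hsing and Carroll 1992; Zhu and Ng 1995). Sliced average variance estimation can fail when there are too many slices (Li and Zhu 2007). These methods, and the stepwise procedure SIRI of Jiang and Liu (2014), need linear regressions among the predictors.

Li and Liu (2016) proposed S-SODA to remove this requirement. It treats equal-count slices as classes and runs a stepwise search in a quadratic multinomial logistic model. Because the likelihood conditions on the predictors, no model is needed for the irrelevant ones, provided the logistic model is correct after slicing.

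That proviso fails in the simplest case. Let $Y=m+\varepsilon$, with $m$ linear in normal predictors and $\varepsilon\sim N(0,1)$. The log odds of the top slice against the bottom slice grow like $m^2/2$ as $m\to\infty$ and like $-m^2/2$ as $m\to-\infty$, so they are not quadratic. Any term that reduces this lack of fit raises the likelihood, whether or not it belongs to the regression. Before slicing, however, the density is proportional to $\exp(ym-y^2/2)$, which has the logistic form. This raises the question: **how finely must the response be sliced before the selection can be trusted?**

Take Example 2.1 of Li and Liu, a linear model in five normal predictors, under their scenario (c), whose irrelevant predictors include $\sin X_1$ plus noise. We take that noise to be normal, fix the number of predictors, and use a large penalty constant. As $n$ and the number $H$ of equal-count slices grow, Theorem 3 gives the following outcomes with probability tending to one.

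| Number of slices | Output of S-SODA |
|---|---|
| $H\ll\sqrt n/\log^2n$ | contains an irrelevant predictor |
| $H\ll\sqrt n/\log^{3/2}n$ | contains a false term |
| $\sqrt n/\log^{3/2}n\ll H\ll n/\log n$ | exactly the true terms |

The spurious likelihood comes from the outermost slices, and we compute its leading constant. We also show that equal-width slices lower the exponent from $1/2$ to $1/9$, and that no non-degenerate choice of cutpoints lowers it further.

The approximation involved has a long history. Sheppard (1898) found the leading effect of equal-width grouping. Goodman (1981) and Becker (1989) observed that a discretized bivariate normal law is close to a log-bilinear model. Misspecified regression and selection were studied by Li and Duan (1989), Lv and Liu (2014), and Kubkowski and Mielniczuk (2019). In that work the true variables are recovered under a linearity condition, and otherwise the target is a best approximating model. We know of no earlier threshold for the number of slices at which logistic selection recovers the terms of the regression itself.

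Section 2 describes the procedure, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplemental Materials.

## 2 Variable and Interaction Selection with a Sliced Response

### 2.1 The regression model and the sliced EBIC

We observe $n$ independent copies of $(\mathbf X,Y)$, with $\mathbf X\in\mathbb R^p$. The *terms* $Z_j$ are the monomials $X_k$ and $X_kX_l$, $k\le l$. Unless stated otherwise,
$$g(Y)=m(\mathbf X)+\varepsilon,\qquad \varepsilon\sim N(0,1)\text{ independent of }\mathbf X,\tag{1}$$
where $g$ is strictly increasing and $m$ is a nonconstant polynomial of degree at most two. Let $\mathcal A$ be the set of terms of $m$, and $\mathcal P$ the set of predictors in them.

Cut the response into $H$ intervals, and let $s_i$ be the slice of observation $i$. For a set $\mathcal S$ of terms, $\mathcal M_{\mathcal S}$ is the family of probabilities $q_h\propto e^{\eta_h}$, $h=1,\dots,H$, with each $\eta_h$ a linear combination of $1$ and the terms in $\mathcal S$. Put
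$$\ell(\mathcal S)=\sup_{q\in\mathcal M_{\mathcal S}}\sum_i\log q_{s_i}(\mathbf X_i),\qquad \mathrm{EBIC}(\mathcal S)=-2\ell(\mathcal S)+\lambda_n|\mathcal S|.$$
Each term carries $H-1$ coefficients, so we take $\lambda_n=\lambda(H-1)\log n$. The constant $\lambda$ corresponds to $1+2\gamma\log p/\log n$ in Chen and Chen (2008). Our negative results hold for every positive $\lambda_n=O(H\log n)$, including the penalty without the factor $H-1$.

For a fixed $Q\ge|\mathcal A|$, let $\hat{\mathcal S}$ minimize EBIC over $|\mathcal S|\le Q$.

### 2.2 S-SODA and two slicing rules

S-SODA has three stages. Each repeats its best available move for as long as EBIC strictly decreases.

1. Starting from the empty set, add one main effect.
2. Starting from $\mathcal C=\emptyset$, add one predictor to $\mathcal C$, and include all first- and second-order terms in $\mathbf X_{\mathcal C}$.
3. Delete one term.

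We do not use the optional forced forward steps of Li and Liu.

*Equal-count* slices each hold $\lfloor n/H\rfloor$ or $\lceil n/H\rceil$ observations, and the resulting classes do not depend on $g$. *Equal-width* slices divide $[-\log^2n,\log^2n]$ into $H-2$ equal intervals, with the two remaining half-lines as outer slices.

## 3 Theoretical Properties of S-SODA

We use two conditions.

**(C1)** $\log p=O(\log n)$. The polynomial $m$ and the law of $\mathbf X_{\mathcal P}$ are fixed, and the terms in $\mathcal A$ are sub-exponential.

**(C2)** For each $Q$ there is $\tau>0$ such that $\Pr(|Z_j-V|\ge\tau)\ge\tau$ whenever $j\in\mathcal A$ and $V$ is a linear combination of $1$ and at most $2Q$ other terms.

Condition (C2) is an identifiability condition, and it is the only restriction on the law of the irrelevant predictors. It follows from conditions C3–C4 of Li and Liu by the Paley–Zygmund inequality.

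We call the design *fixed* if $p$ and the law of $\mathbf X$ do not change with $n$, and $1$ and the terms are linearly independent. Then (C2) holds with $\tau$ independent of $Q$, because finite-dimensional spaces are closed under convergence in probability.

Throughout, $H=o(n/\log n)$, and "w.h.p." means with probability tending to one.

**Theorem 1 (Consistency under general designs).** *Assume (1), (C1), (C2), and one of the following:*

*(a) the slices are equal-count and $H\ge\sqrt{n\log n}$;*

*(b) $g$ is linear, the slices are equal-width, and $H\ge n^{1/9}\log^2n$.*

*For every sufficiently large constant $\lambda$, w.h.p. $\hat{\mathcal S}=\mathcal A$. If $m$ is linear and $\tau$ does not depend on $Q$, then w.h.p. S-SODA also returns $\mathcal A$.*

To locate the equal-count threshold, we consider a more specific setting.

**(N)** Model (1) and (C1) hold, $\mathbf X_{\mathcal P}\sim N(0,\Sigma)$ with $\Sigma$ a nonsingular correlation matrix, and $m=\beta^T\mathbf X_{\mathcal P}$. The slices are equal-count and $H\to\infty$.

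For $\mathcal C\subseteq\mathcal P$, let $\mathcal F_{\mathcal C}$ consist of $\mathcal A$ and all second-order terms in $\mathbf X_{\mathcal C}$, and put $\mathcal F=\mathcal F_{\mathcal P}$. Let $R_{\mathcal C}$ be the multiple correlation of $m$ with $\mathbf X_{\mathcal C}$, conditional on $Y$.

A *sine predictor* is an irrelevant predictor $W=\sin X_1+\xi$, where $1\in\mathcal P$, $\mathrm{Cov}(X_1,m)\ne0$, and $\xi$ is centered normal and independent of $(\mathbf X_{\mathcal P},\varepsilon)$. If there is one, put $\mathcal F^+=\mathcal F\cup\{W,X_1W\}$.

Finally, let $\kappa_{k,j}$ be the $k$th cumulant of $-\log U$ for $U$ uniform on $(j-1,j)$, and set
$$K_k=\frac1H\left(\frac{\mathrm{Var}(m)}{2\log H}\right)^k\sum_{j\ge1}\frac{\kappa_{k,j}^2}{k!},\qquad k=2,3.$$
The sums are positive and finite, since $\kappa_{k,1}=(k-1)!$ and $\kappa_{k,j}=O(j^{-k})$.

**Theorem 2 (Spurious likelihood gains).** *Assume (N). For every $\alpha>0$ there is a constant $C$ such that w.h.p.*
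$$\big|\ell(\mathcal F_{\mathcal C})-\ell(\mathcal A)-R_{\mathcal C}^4\,nK_2\big|\le\alpha nK_2+CH\log n\quad\text{for all }\mathcal C\subseteq\mathcal P,\tag{2}$$
$$\ell(\mathcal S)-\ell(\mathcal F)\le(1+\alpha)nK_3+CH\log n\quad\text{for all }|\mathcal S|\le Q.\tag{3}$$
*If there is a sine predictor, then for some constant $\rho>0$, w.h.p.*
$$\ell(\mathcal F^+)-\ell(\mathcal F)\ge\rho\,nK_3-CH\log n.\tag{4}$$

Comparing these gains with the penalty gives two thresholds.

**Theorem 3 (Thresholds for equal-count slices).** *Assume (N) and $Q\ge|\mathcal F|+2$.*

*(a) If (C2) holds and $H\log^{3/2}n/\sqrt n\to\infty$, the conclusions of Theorem 1 hold.*

*(b) If $H\log^{3/2}n/\sqrt n\to0$, then w.h.p. $\hat{\mathcal S}\not\subseteq\mathcal A$. If all predictors are jointly normal, then w.h.p. $\hat{\mathcal S}$ contains a second-order term.*

*(c) If $H\log^2n/\sqrt n\to0$ and there is a sine predictor, then w.h.p. $\hat{\mathcal S}$ involves an irrelevant predictor.*

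*For a fixed design, the first assertion of (b) and assertion (c) also hold for the output of S-SODA.*

The second threshold also has a converse. By (3), once $H\gg\sqrt n/\log^2n$ and $\lambda$ is large, no bounded addition to $\mathcal F$ lowers EBIC.

The last result allows arbitrary cutpoints. Let $Y=m+\varepsilon$, where $m=\beta X_1$, $\beta\neq0$ and $X_1\sim N(0,1)$. The irrelevant predictors are the noisy dichotomies
$$W_j=\mathbf 1\{m>t_j\}+\xi_j,\qquad t_j=-1+2j/n,\quad j=1,\dots,n,\tag{5}$$
where the $\xi_j$ are uniform on $[-1,1]$, and $X_1,\varepsilon,\xi_1,\dots,\xi_n$ are independent. This design satisfies (C1). It satisfies (C2) because $W_j=\xi_j$ on the event $m<-1$, where the terms are distinct monomials in independent variables.

**Theorem 4 (Limits of any slicing).** *Under design (5), cut the response into at most $H$ intervals by any rule, possibly data-dependent. Assume one of the following:*

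*(a) $\varepsilon\sim N(0,1)$, no slice holds more than a fixed fraction less than one of the sample, and $H=o\{(n/\log n)^{1/9}\}$;*

*(b) $\varepsilon$ has a positive $C^2$ density that is not normal, and the largest slice holds $o_p(n)$ observations.*

*Then w.h.p. $\mathrm{EBIC}(\mathcal A\cup\{W_j\})<\mathrm{EBIC}(\mathcal A)$ for some $j$. Neither $\hat{\mathcal S}$ (for $Q\ge2$) nor the output of S-SODA then equals $\mathcal A$.*

Part (a) matches Theorem 1(b) up to logarithmic factors. Part (b) shows that, among these error laws, fine slicing repairs the linear model only for normal errors.

## 4 Concluding Remarks

Under normal errors, S-SODA can dispense with the linearity and constant variance conditions, but it needs many slices, and their placement matters. Equal counts leave the outer slices wide, which causes a lack of fit of order $1/H$ up to logarithms. With equal widths, the leading grouping correction is the same in all slices and cancels from the odds. The remaining lack of fit has order $H^{-8}$ up to logarithms.

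The results are asymptotic and do not contradict the simulations of Li and Liu at $n=200$. We have not determined the smallest admissible penalty constant, or the logarithmic factor in the $n^{1/9}$ threshold. For quadratic $m$, Theorem 1 concerns the criterion only, since the stepwise search also needs a detectability condition.

## Supplemental Materials

### A.1 Likelihood bounds

We write $Y$ for $g(Y)$. Under the equal-width rule this is a fixed affine change of scale, which affects only constants. The letters $c,C$ denote positive constants.

Slice $I_h$ has width $w_h$ and probability $P_h$. Put $\pi_h=\Pr(Y\in I_h\mid\mathbf X)$ and
$$\ell^*=\sum_i\log\pi_{s_i}(\mathbf X_i),\qquad\Delta(\mathcal S)=\ell^*-\ell(\mathcal S).$$
For normal errors,
$$\pi_h=\exp\{-m^2/2+\Lambda_h(m)\},\qquad\Lambda_h(m)=\log\int_{I_h}e^{my}\phi(y)\,dy.$$
The derivatives of $\Lambda_h$ are the cumulants of $N(m,1)$ conditioned on $I_h$. In particular, $\Lambda_h'\in I_h$ and $0\le\Lambda_h''\le1$.

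A *grid slicing* has its cutpoints among the quantiles of $Y$ at levels $k/n^3$. At most $n^{3H}$ grid slicings have at most $H$ slices. W.h.p. every two observations are separated by such a quantile. Since $\ell(\mathcal S)$ depends only on the partition of the sample, we may take every data-dependent slicing to be a grid slicing. For equal counts, Bernstein's inequality over all grid intervals gives $\max_h|HP_h-1|\le C\sqrt{H\log n/n}\to0$ w.h.p.

We use the following inequality (Haussler 1992). Let $\nu>0$ and $0<\alpha<1$. Suppose a class of functions into $[0,B]$ has, on every set of $2n$ points, an $\alpha\nu/8$-net of size at most $N$ in the maximum norm. With $\mathbb P_n$ the empirical mean and $c$ an absolute constant,
$$\Pr\{\exists f:\ |\mathbb P_nf-Ef|>\alpha(\nu+\mathbb P_nf+Ef)\}\le4Ne^{-c\alpha^2\nu n/B}.\tag{6}$$

For $0<t<1$, put $d_t(q)=(1-\sum_h\pi_h^{1-t}q_h^t)/t$ and $D_t(q)=E\,d_t(q)$. For probability vectors, $0\le d_t\le1/t$. The first lemma follows the likelihood-ratio method of Wong and Shen (1995) and Zhang (2006).

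**Lemma 1.** *Fix $Q$ and $t$. W.h.p., for all grid slicings and the equal-width slicing, and all $|\mathcal S|\le Q$,*
$$\Delta(\mathcal S)\ge(1-t)\,n\inf_{q\in\mathcal M_{\mathcal S}}D_t(q)-CH\log n.$$

*Proof.* Fix $\mathcal S$ and at most $2n$ points $x$. The hyperplanes $\eta_h(x)-\eta_{h'}(x)=k/n$, $|k|\le n^2$, produce at most $n^{CH}$ sign patterns in the parameter space, whose dimension is at most $(Q+1)H$.

Let $q$ and $q'$ have the same pattern. If $\eta_{h'}-\eta_h>n$ for some $h'$, then $q_h\le e^{-n}$. Otherwise $1/q_h'\le e^{1/n}/q_h+He^{-n}$. Using this in both directions gives, at every point,
$$q_h\le\bar q_h:=(1+3/n)q'_h+e^{-n}\le(1+7/n)q_h+3e^{-n}.\tag{7}$$
Hence $|d_t(q)-d_t(\bar q)|\le C/n$.

Condition on the predictors and choose one $\bar q$ for each pattern. Then
$$E\prod_i(\bar q_{s_i}/\pi_{s_i})^t\le\exp\{-tn\mathbb P_nd_t(\bar q)\}.$$
Apply Markov's inequality and a union bound over slicings, sets and patterns. W.h.p., for all $q$,
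$$\sum_i\log(\pi_{s_i}/q_{s_i})\ge n\mathbb P_nd_t(q)-CH\log n.$$
Finally, apply (6) to the functions $d_t(q)$, with $\alpha=t/2$, $\nu=CH\log n/n$, and the nets given by (7). ∎

For upper bounds, call $u=(u_h)$ a *correction for* $\mathcal S$ if the probabilities proportional to $\pi_he^{u_h}$ lie in $\mathcal M_{\mathcal S}$. Comparing with this model gives
$$\Delta(\mathcal S)\le\sum_i\Big\{-u_{s_i}+\log\sum_h\pi_he^{u_h}\Big\}(\mathbf X_i).\tag{8}$$

**Lemma 2.** *Choose one nonrandom correction for each grid slicing, and let $s$ be the slice of $Y$. W.h.p., for all these slicings, the right side of (8) is at most $(n/t)E\Psi_t(u_s)+CH\log n$, where*
$$\Psi_t(u)=\Big(\frac{e^{-tu}+te^u}{1+t}\Big)^{1+t}-1=\frac{t(1+t)}2u^2+O\big(|u|^3e^{2u_++2tu_-}\big).$$

*Proof.* Given $\mathbf X$, a summand of (8) has moment generating function at $t$ equal to
$$\Big(\sum_h\pi_he^{-tu_h}\Big)\Big(\sum_h\pi_he^{u_h}\Big)^t.$$
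By the weighted arithmetic–geometric mean inequality and Jensen's inequality, this is at most $1+\sum_h\pi_h\Psi_t(u_h)$. Markov's inequality and a union bound finish the proof. ∎

Let $\hat q$ be the fit for $\mathcal S$, and put $r_{ih}=\mathbf 1\{s_i=h\}-\hat q_h(\mathbf X_i)$. If the supremum is not attained, take a limit of fits with vanishing ridge penalty. The score equations and concavity give $\sum_ir_{ih}=0$ and, for arbitrary logits $\eta$ with log-likelihood $\ell(\eta)$,
$$\ell(\eta)-\ell(\mathcal S)\le\sum_{i,h}r_{ih}\eta_h(\mathbf X_i).\tag{9}$$
Now move the fitted logits in a direction $(\pm Z_j)_h$, choosing the signs freely. The second derivative of the log-likelihood along this line is at least $-\sum_iZ_{ij}^2$. Therefore
$$\ell(\mathcal S\cup\{j\})-\ell(\mathcal S)\ge\frac{\big(\sum_h|\sum_iZ_{ij}r_{ih}|\big)^2}{2\sum_iZ_{ij}^2}.\tag{10}$$

### A.2 Proof of Theorem 1

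**Step 1: the true terms fit well.** We find logits $\eta_h=a_h+\theta_hm$ such that w.h.p.
$$\ell^*-\ell(\eta)\le CH\log n,\qquad\sum_i\theta_{s_i}^4\le Cn.\tag{11}$$
By (C1), w.h.p. all $|m_i|$ and $|Y_i|$ are at most $B=C\log n$.

*Equal counts.* Let $y_h$ be the midpoint of an inner slice, or the finite endpoint of an outer slice. Let $u_h$ be the tangent line of $\Lambda_h$ at $y_h$, minus $\Lambda_h$. By convexity,
$$0\le-u_h\le|\Lambda_h'(m)-\Lambda_h'(y_h)|\,|m-y_h|.$$
At the sample points this is at most $2Bw_h$ for inner slices and $4B^2$ for outer ones. The inner widths sum to at most $2B$. So (8) is at most $CnB^2/H\le CH\log n$.

The slopes $\theta_h=\Lambda_h'(y_h)$ satisfy $|\theta_{s_i}|\le|Y_i|+w_{s_i}$ in inner slices and $|\theta_h|\le B+1$ in outer ones. Since $B^4/H\to0$, the second bound in (11) follows.

*Equal widths.* For an inner slice with midpoint $y_h$ and width $w$, put $z=m-y_h$. Then
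$$\log\pi_h=-z^2/2+G_w(z),\qquad G_w(z)=\log\int_{-w/2}^{w/2}e^{zv}\phi(v)\,dv.\tag{12}$$
The function $G_w$ is even, and $|G_w^{(4)}|\le Cw^4$ because it is a fourth cumulant on an interval of length $w$. Take
$$u_h=G_w(0)+G_w''(0)z^2/2-G_w(z),\qquad |u_h|\le Cw^4z^4.$$
The coefficient of $m^2$ in $\log\pi_h+u_h$ is the same for all inner slices, so it cancels. The remaining slope is $\theta_h=(1-G_w''(0))y_h$, which satisfies the second bound in (11).

The outer slices are empty w.h.p., and we send their intercepts to $-\infty$. With the convention $u_h=0$ for them, each summand of (8) is at most $-u_s+\sum_h\pi_h(e^{u_h}-1)$. For $|m|\le B$ the $u_h$ tend uniformly to zero, and $\sum_h\pi_hu_h^2\le Cw^8$. So this bound has conditional mean and variance at most $Cw^8$. Its sum is $O_p(nw^8+1)$, which is $O_p(H)$ under (b).

**Step 2: omitting a true term is costly.** Let $|\mathcal S|\le Q$, $\mathcal A\not\subseteq\mathcal S$ and $q\in\mathcal M_{\mathcal S}$. Choose $M$ with $\Pr(|m|>M)\le\tau/2$ and $\Pr(|Y|>M)\le1/8$.

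Call a slice *good* if it meets $[-M,M]$ and has width at most a small constant $w_0\le0.1$. Good slices have total probability at least $3/4$ for large $n$. For equal counts this holds because only boundedly many other slices meet $[-M,M]$, each with probability $o(1)$. The density of $Y$ is below $0.4$. Hence pairs of good slices whose midpoints are at least $1/4$ apart have total weight $\sum P_hP_{h'}\ge1/4$.

For such a pair and $|m|\le M$, we have $\pi_h\ge cP_h$, $\pi_{h'}\ge cP_{h'}$, and
$$\log(\pi_h/\pi_{h'})=\text{const}+(y_h-y_{h'})m+O(w_0).$$
Apply (C2) to a term of $\mathcal A\setminus\mathcal S$. For small $w_0$, this log ratio differs from $\log(q_h/q_{h'})$ by at least $c$ on a subset of $\{|m|\le M\}$ of probability at least $\tau/2$. Thus $e_h+e_{h'}\ge c$, where $e_h=E(\sqrt{\pi_h}-\sqrt{q_h})^2/P_h$.

Summing with weights $P_hP_{h'}$ gives $D_{1/2}(q)=\sum_hP_he_h\ge c$. By Lemma 1, w.h.p.
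$$\Delta(\mathcal S)\ge cn\quad\text{for all such }\mathcal S.\tag{13}$$
Here $c$ depends on $Q$ only through $\tau$. For equal counts this step needs no lower bound on $H$ beyond $H\to\infty$.

**Step 3: the criterion.** If $\mathcal S\supseteq\mathcal A$ and $|\mathcal S|\le Q$, then Lemma 1 and (11) give $2\{\ell(\mathcal S)-\ell(\mathcal A)\}\le CH\log n$. This is less than $\lambda_n$ for large $\lambda$. Together with (13) and $\lambda_n=o(n)$, it proves $\hat{\mathcal S}=\mathcal A$.

**Step 4: the algorithm.** Let $|\mathcal S|\le Q$ and $\mathcal A\not\subseteq\mathcal S$. By (9), (11) and (13),
$$\sum_h\theta_h\sum_im_ir_{ih}\ge cn.$$
The fitted probabilities of slice $h$ sum to its count $n_h$. By Cauchy–Schwarz, slices with $|\theta_h|>M'$ therefore contribute at most
$$2\Big(\sum_im_i^2\Big)^{1/2}\Big(\sum_{|\theta_h|>M'}n_h\theta_h^2\Big)^{1/2}\le Cn/M'.$$
Take $M'$ large. Then some $j\in\mathcal A$ has $\sum_h|\sum_iZ_{ij}r_{ih}|\ge cn$, and by (10), adding it gains at least $cn$.

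The same Cauchy–Schwarz bound with $\mathcal S=\emptyset$ gives $\ell^*-\ell(\emptyset)\le Cn$. Also $\ell(\mathcal S)\le\ell^*+o(n)$ by Lemma 1. These constants do not depend on $Q$. For linear $m$, Stage 1 therefore contains $\mathcal A$ after at most $Q_0$ steps, with $Q_0$ independent of $Q$.

Take $Q=Q_0+2$. By Step 3, no further addition is accepted in Stage 1 or 2. By Step 3 and (13), Stage 3 deletes exactly the terms outside $\mathcal A$. ∎

To show that Stage 1 absorbs $\mathcal A$, we needed only $\ell^*-\ell(\eta)=o(n)$ in (11), and no lower bound on $\lambda$. We use this in Section A.4.

### A.3 Proof of Theorem 2

The population calculations below hold along any sequence of slicings with $\max_h|HP_h-1|\to0$. They are therefore uniform over the grid slicings that can occur.

**Local coordinates.** Put
$$\sigma_Y^2=1+\mathrm{Var}(m),\qquad a=\mathrm{Var}(m)/\sigma_Y^2,\qquad L=\sqrt{2\log H}/\sigma_Y.$$
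Then $a/L^2=\mathrm{Var}(m)/(2\log H)$. Given $Y=y$, we have $\mathbf X_{\mathcal P}\sim N(\mathbf by,\Gamma)$ and $m\sim N(ay,a)$. Here $\mathbf b=\Sigma\beta/\sigma_Y^2$, and $\Gamma=\Sigma-\sigma_Y^2\mathbf b\mathbf b^T$ is nonsingular.

Let $y_h$ now be the point of $\bar I_h$ nearest zero. Put $\zeta=\mathbf X_{\mathcal P}-\mathbf by_h$ and $z=\beta^T\zeta=m-ay_h$. Given $Y\in I_h$, the variable $|Y-y_h|$ is stochastically at most $|N(0,\sigma_Y^2)|$. So $\zeta$ is conditionally sub-Gaussian, uniformly in $h$.

Consider the $j$th slice from the top, with $j$ fixed and lower endpoint $c_j$. Normal tail asymptotics give $(1-a)c_j\sim L$ and $L(c_1-c_j)\to\log j$. The conditional law of $\zeta$ tends to $N(0,\Gamma)$ in total variation.

Given also $m=ac_j+z$, the variable $v=L(Y-c_j)$ has density proportional to $\exp\{-(1+o(1))v-v^2/(2L^2)\}$. Its support tends to $[0,\log\{j/(j-1)\}]$. The limit law is that of $-\log U$, shifted, with $U$ uniform on $(j-1,j)$. Hence, locally uniformly in $z$,
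$$L^k\Lambda_h^{(k)}(ay_h+z)\to\kappa_{k,j},\qquad k=2,3.\tag{14}$$
At the bottom end the limit is $(-1)^k\kappa_{k,j}$.

For a general slice, let $j$ be its rank from the nearer end. Let $\kappa_h$ be the corresponding signed cumulant, and put $\omega_h=\sqrt{1+\log j}/(jL)$. We claim
$$|\Lambda_h^{(k)}(ay_h+z)|\le C\omega_h^k(1+|z|)^k.\tag{15}$$
For $j\ge2$, the density of $Y$ on the slice is at least $c(j/H)\sqrt{\log(eH/j)}$. Since $\log H\le(1+\log j)\log(eH/j)$, we get $w_h\le C\omega_h$, which bounds the cumulants.

For $j=1$, let $d$ be the distance from $m$ to the half-line. The cumulant is $O\{(1+d)^{-k}\}$, and $d\ge(1-a)|y_h|-|z|$. So $(1+d)(1+|z|)\ge cL$, and (15) follows.

**Upper bounds.** Take $k=2$ for $\mathcal F_{\mathcal C}$, and $k=3$ for $\mathcal F$ and $\mathcal F^+$. Let $\mathrm{He}_2=z^2-a$ and $\mathrm{He}_3=z^3-3az$. Write $E_0$ for expectation with $\zeta\sim N(0,\Gamma)$, so that $E_0\mathrm{He}_k^2=k!\,a^k$.

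Let $T_h$ be the Taylor polynomial of $\Lambda_h$ at $ay_h$ of degree $k-1$. We use the correction
$$u_h=T_h-\Lambda_h+\frac{\kappa_h}{k!\,L^k}\big(z^k-\mathrm{He}_k+V_h\big),$$
where $V_h$ lies in the span of $1$ and the available terms. It is chosen as follows.

- For $\mathcal F_{\mathcal C}$, let $V_h=E_0(\mathrm{He}_2\mid\zeta_{\mathcal C})$. This is the projection of $\mathrm{He}_2$ on that span, and $E_0(\mathrm{He}_2-V_h)^2=2a^2(1-R_{\mathcal C}^4)$.
- For $\mathcal F$ with $k=3$, let $V_h=0$.
- For $\mathcal F^+$, write $W=\sin(\mu+\zeta_1)+\xi$ with $\mu=b_1y_h$. We have $E_0z\zeta_1=b_1\ne0$. Gaussian integration by parts gives
$$E_0\mathrm{He}_3W=-b_1^3e^{-\Gamma_{11}/2}\cos\mu,\qquad E_0\mathrm{He}_3\zeta_1W=b_1^3e^{-\Gamma_{11}/2}(\Gamma_{11}-3)\sin\mu.$$
Since $\Gamma_{11}\le1$, one of these is bounded away from zero, whatever $\mu$ is. Let $V_h$ be a fixed small multiple of $\pm W$ or $\pm\zeta_1W$, accordingly. Then $E_0(\mathrm{He}_3-V_h)^2\le6a^3(1-3\rho)$ for a constant $\rho>0$.

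Put $\Xi=1+|\zeta|^2+\xi^2$, omitting $\xi$ when it is not used. From (15), $|\kappa_h|\le Cj^{-k}$ and $0\le\Lambda_h''\le1$,
$$|u_h|\le C\omega_h^k\Xi^k,\qquad-C\Xi\le u_h\le C\omega_h^2\Xi.$$
Now $\max_h\omega_h\to0$, and $\Xi$ is conditionally sub-exponential, uniformly in $h$. For small $t$, the remainder in $\Psi_t(u_h)$ therefore has conditional mean $O(\omega_h^{3k})$, while $E(u_h^2\mid Y\in I_h)=O(\omega_h^{2k})$. The numbers $(L\omega_h)^{2k}$ are summable in $j$.

For fixed $j$, (14) gives $L^ku_h+\kappa_h(\mathrm{He}_k-V_h)/k!\to0$. Dominated convergence, summed over the two ends, yields
$$t^{-1}E\Psi_t(u_s)\le(1+t)\{\varphi+o(1)\}K_k,\tag{16}$$
where $\varphi=1-R_{\mathcal C}^4$, $1$ and $1-3\rho$ in the three cases.

**Lower bounds.** In the first two cases we show that, for any sequence of models $q$ in the corresponding family,
$$D_t(q)\ge(1-t)\{\varphi-o(1)\}K_k.\tag{17}$$
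We have
$$D_t(q)=\sum_hP_h\,E\{\Phi_t(\log(q_h/\pi_h))\mid Y\in I_h\},\qquad\Phi_t(u)=e^u-1-\frac{e^{tu}-1}t.$$
The function $\Phi_t$ increases away from zero on both sides, and $\Phi_t(u)\sim(1-t)u^2/2$ at zero.

Fix $J$. For the top $J$ slices, use the common coordinate $\zeta=\mathbf X_{\mathcal P}-\mathbf bc_1$. Let $f_j=L^k\log(q_h/\pi_h)$ for the $j$th of them, and let bars denote averages over $j\le J$. For any $M$, the contribution of these slices to $HL^{2k}D_t(q)$ is at least
$$\frac{1-t}2\,E_0\min\Big\{\sum_{j\le J}(f_j-\bar f)^2,\ M\Big\}-o(1).\tag{18}$$
The logistic normalizer and the term $-m^2/2$ cancel in $f_j-\bar f$. By (14), locally uniformly,
$$f_j-\bar f=\Pi_j(\zeta)-(\kappa_{k,j}-\bar\kappa)z^k/k!+o(1).$$
The polynomials $\Pi_j$ depend on $n$ and lie in the span of $1$ and the available terms. That span is invariant under translation.

Pass to a subsequence along which their coefficients either converge or tend to infinity in norm. In the second case, a further subsequence of the normalized polynomial vectors has a limit that is nonzero almost everywhere. The expectation in (18) then tends to $M$, which is arbitrary. In the first case, let $n\to\infty$ and then $M\to\infty$. Orthogonal projection shows that the limit is at least
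$$\varphi\,\frac{a^k}{k!}\sum_{j\le J}(\kappa_{k,j}-\bar\kappa)^2.$$
Add the bottom slices and let $J\to\infty$. Since $J\bar\kappa^2\to0$, this proves (17).

**Conclusion.** Take $t$ small. By Lemmas 1 and 2, (16) and (17), in the first two cases $\Delta$ equals $\varphi nK_k$ up to an arbitrarily small multiple of $nK_k$ plus $O(H\log n)$. In the third case the corresponding upper bound holds. Subtraction gives (2) and (4), using $\mathcal A=\mathcal F_\emptyset$. Lemma 1 also gives $\Delta(\mathcal S)\ge-CH\log n$, which proves (3). ∎

### A.4 Proof of Theorem 3

The correction for $\mathcal A$ in Section A.3 has slopes $\theta_h=\Lambda_h'(ay_h)$, so $|\theta_{s_i}|\le|Y_i|+1$. W.h.p. it satisfies $\ell^*-\ell(\eta)\le C(nK_2+H\log n)=o(n)$.

(a) Here $nK_2=o(H\log n)$. So (11) holds, and Steps 2–4 of Section A.2 apply.

(b) Here $nK_2\gg H\log n$. By (2) with $\mathcal C=\mathcal P$, the set $\mathcal F$ has smaller EBIC than every subset of $\mathcal A$.

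Suppose the predictors are jointly normal and $\mathcal S$ contains only main effects. The proof of (17), with $k=2$ and $\varphi=1$, applies with a basis of the span of $\mathbf X_{\mathcal S\cup\mathcal P}$ in place of $\mathbf X_{\mathcal P}$. It is uniform over $|\mathcal S|\le Q$, because up to an affine change of coordinates the problem depends only on the dimension of this span. So $\mathcal F$ also has smaller EBIC than every such $\mathcal S$.

(c) Here $nK_3\gg H\log n$. By (4), $\mathcal F^+$ has smaller EBIC than every subset of $\mathcal F$.

Now let the design be fixed, and let $\tilde{\mathcal S}$ be the output of S-SODA. By the remark ending Section A.2, Stage 1 absorbs $\mathcal A$. Let $\mathcal T$ be the final set of Stage 2, or any candidate rejected at its last step. Then $\mathrm{EBIC}(\mathcal T)\ge\mathrm{EBIC}(\tilde{\mathcal S})$. Since $p$ is fixed,
$$\ell(\mathcal T)\le\ell(\tilde{\mathcal S})+O(H\log n).\tag{19}$$

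For every $\mathcal C\ne\mathcal P$, some $j\in\mathcal P$ has $R_{\mathcal C\cup\{j\}}>R_{\mathcal C}$. Indeed, the residual of $z$ on $\zeta_{\mathcal C}$ is nonzero, so it is correlated with $z$ and hence with some $\zeta_j$.

In case (b), some $\mathcal T$ contains an $\mathcal F_{\{j\}}$ with $R_{\{j\}}>0$. By (2) and (19), $\tilde{\mathcal S}\not\subseteq\mathcal A$.

In case (c), suppose $\tilde{\mathcal S}\subseteq\mathcal F$. Let $\mathcal C$ be the set of relevant predictors added in Stage 2, so that $\tilde{\mathcal S}\subseteq\mathcal F_{\mathcal C}$. If $\mathcal C\ne\mathcal P$, some $\mathcal T$ contains $\mathcal F_{\mathcal C\cup\{j\}}$ with $j$ as above, and (19) contradicts (2). If $\mathcal C=\mathcal P$, some $\mathcal T$ contains $\mathcal F^+$, and (19) contradicts (4). ∎

### A.5 Proof of Theorem 4

**Step 1: small scores.** Suppose that no $W_j$ lowers the EBIC of $\mathcal A$. By (10),
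$$\sum_h\Big|\sum_iW_{ij}r_{ih}\Big|\le C\sqrt{nH\log n}\quad\text{for all }j.$$
If the fit is a limit, the same bound holds for a close approximation to it. So we may assume the residuals come from some $q\in\mathcal M_{\mathcal A}$.

Consider the functions $W_j\sum_h\pm(\mathbf 1\{Y\in I_h\}-q_h)$, over all signs, indices $j$, models $q$ and grid slicings. They are bounded by $4$, and by (7) they have $C/n$-nets of size $n^{CH}$. Shift them by $4$ and apply (6) with $\nu=1$. W.h.p., our supposition then implies
$$\sum_h\big|E\,\mathbf 1\{m>t\}(\pi_h-q_h)\big|\le C\sqrt{H\log n/n}$$
at every $t_j$, and hence at every $t\in[-1,1]$. Let $\delta_h$ be the integral of the $h$th summand over $[-1,1]$. Then
$$\delta:=\sum_h\delta_h\le C\sqrt{H\log n/n}.\tag{20}$$

**Step 2: removing the normalizer.** For a continuous function $f$ of $m\in[-1,1]$, let $\|f\|$ be the supremum of $\int Tf$ over 1-Lipschitz $T$ vanishing at $\pm1$. This is a norm. Multiplication by a function bounded in $C^1$ increases it by at most a constant factor. Integrating by parts, and dividing by the density of $m$, gives $\|\pi_h-q_h\|\le C\delta_h$.

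Fix $M\ge5$. We consider slices meeting $[-M,M]$ in case (a), and slices inside $[-M,M]$ in case (b). For these, $f_h=\pi_h/\pi_h(0)$ has logarithm bounded in $C^1[-1,1]$. We claim
$$N(h,h'):=\inf_{a_0,a_1}\Big\|\log\frac{\pi_h}{\pi_{h'}}-a_0-a_1m\Big\|\le C\Big(\frac{\delta_h}{\pi_h(0)}+\frac{\delta_{h'}}{\pi_{h'}(0)}\Big).\tag{21}$$

Call the last bracket $\epsilon$. Since $N$ is bounded, we may assume that $\epsilon$ is small. Put $g_h=q_h/\pi_h(0)$. Then $g_h=e^{a_0+a_1m}g_{h'}$ for some $a_0,a_1$, and $\|f_h-g_h\|+\|f_{h'}-g_{h'}\|\le C\epsilon$.

Integrate $g_h$ and $g_{h'}$ against tent functions on $[-1,-\frac12]$ and $[\frac12,1]$. All four integrals lie between positive constants. So $a_0+a_1m$ is bounded at some point of each interval, and $a_0,a_1$ are bounded.

Let $U=\log(f_h/f_{h'})-a_0-a_1m$. Then
$$\|f_h(1-e^{-U})\|=\|f_h-e^{a_0+a_1m}f_{h'}\|\le C\epsilon.$$
The multiplier $U/\{f_h(1-e^{-U})\}$ is bounded in $C^1$. Hence $\|U\|\le C\epsilon$, which proves (21).

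**Step 3: normal errors.** By the bound on the largest slice, we can choose $M$ so that w.h.p. there is a cutpoint in $[-M+1,M-1]$. Fix a small $w_0\le1/2$.

Suppose first that all slices meeting $[-M,M]$ have width at most $w_0$. The uniform law on an interval of length $w$ has fourth cumulant $-w^4/120$. So, in (12), $G_w^{(4)}(z)=-w^4\{1/120+o(1)\}$ as $w\to0$, uniformly for bounded $z$. Also $G_w'''(0)=0$.

For $I_h\subset[2,4]$ and $I_{h'}\subset[-4,-2]$, the third derivative of $\log(\pi_h/\pi_{h'})$ is therefore at least $c(w_h^4+w_{h'}^4)$ throughout $[-1,1]$. Testing against the third derivative of a fixed nonnegative smooth bump gives $N(h,h')\ge cw_h^4$.

For these slices $\pi_h(0)\ge cw_h$, and the widths on each side sum to between $1$ and $2$. Multiply (21) by $w_hw_{h'}$ and sum. By Hölder's inequality,
$$\delta\ge c\sum_{I_h\subset[2,4]}w_h^5\ge cH^{-4}.$$

Suppose instead that some slice $I_h$ meeting $[-M,M]$ is wider than $w_0$. Then $\pi_h(0)\ge c$. This slice misses a unit subinterval of $[-M,M]$, so another slice meeting $[-M,M]$ has $\pi_{h'}(0)\ge c/H$.

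For all such pairs, $N(h,h')\ge c$. Otherwise, by compactness, there would be limiting intervals $I$ and $I'$ with disjoint interiors, $I$ nondegenerate and $I'$ possibly a point, whose cumulant generating functions differ by a linear function. The standard normal laws conditioned on them would then be translates of each other. This is impossible if $I'$ is a point. It is also impossible otherwise, because $\phi(y)$ and $\phi(y+a_1)$ are not proportional on an interval when $a_1\ne0$. So (21) gives $\delta\ge c/H$.

In both situations $\delta\ge cH^{-4}$. With (20), this forces $H^9\ge cn/\log n$, contrary to assumption (a).

**Step 4: non-normal errors.** Let $f$ be the error density. Since $f$ is not normal, $(\log f)''$ differs at some points $y$ and $y'$. Take $M>|y|+|y'|+5$. The function $\log f(y-m)-\log f(y'-m)$ is not linear on $[-1,1]$. By continuity, $N(h,h')\ge c$ for all slices inside small fixed neighborhoods of $y$ and $y'$.

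The density of $Y$ is positive and the slice fractions tend to zero. By the Glivenko–Cantelli theorem, the widths of the slices meeting these neighborhoods tend to zero. Multiplying (21) by $w_hw_{h'}$ and summing gives $\delta\ge c$, which contradicts (20).

**Step 5: the algorithm.** We have shown that w.h.p. some $W_j$ lowers the EBIC of $\mathcal A=\{X_1\}$. After its first comparison, Stage 1 holds a set whose EBIC is at most that of $\mathcal A$. If this set is $\mathcal A$, the next step leaves it. Every later move strictly lowers EBIC, so the output is not $\mathcal A$. ∎
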